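\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scr}{\mathsf{Scr}}
\newcommand{\Cnt}{\mathsf{Cnt}}

\title{Input-Constrained Output Regulation Is Undecidable\\ Already for One Sinusoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without constraints, linear algebra decides whether a linear plant can reject
a sinusoidal disturbance. We show that under input constraints no algorithm
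does. Fix the frequency $\omega=\arccos(3/5)$. Given a stable discrete-time
plant with rational matrices and a box of admissible inputs, it is undecidable
whether a unit sinusoid of this frequency can be rejected asymptotically. The
initial state plays no role, and neither does knowledge of the disturbance.
The plants in the proof have more inputs than outputs, unbounded dimension,
and asymmetric input limits. We also classify the generators of constants and
sinusoids with algebraic entries: for stable plants and disturbances in the
unit ball, the problem is decidable if and only if the generator is periodic.
The proof constructs a machine that returns close to its blank configuration
whenever the sinusoid returns close to its peak, without losing its
computation.
\end{abstract}

\noindent\emph{Keywords:} Output regulation, constrained control, model
predictive control, undecidability

\section{Introduction}

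Output regulation is the task of steering an error to zero in the presence of
disturbances from a known signal generator. For linear plants without
constraints, its solvability is a question of linear algebra
\citep{Francis1976}. With limited actuators, the classical approach requires
the steady state of the linear theory to respect the limits with some margin
\citep{Lin1996}. Model predictive control (MPC) instead optimizes over a family
of admissible steady states, called artificial references
\citep{Limon2008,Krupa2022}. The internal model MPC (IMMPC) of
\citet{Braendle2025,Braendle2026} carries this idea from unknown constant
disturbances to unknown sinusoids. Its artificial references contain only the
frequencies of the generator and keep a positive distance from the
constraints.

For constant disturbances, constant steady states lose nothing, because any
admissible trajectory can be averaged over time. For sinusoids, an input may
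need other frequencies in order to stay within its limits. This raises a
question that comes before any controller design. Is there an exact test that
tells whether a constrained plant can reject a given sinusoid?

In this work, we prove that there is none. This holds for every fixed frequency
$\omega$ such that $e^{\mathrm{i}\omega}$ is algebraic and not a root of unity.
Our discrete-time plants have a finite impulse response, more inputs than
outputs, and no state constraints. Their dimension is part of the problem data.
Each input is restricted to an interval that contains zero in its interior and
need not be symmetric. For periodic generators the problem is decidable, so the
step from constants to non-periodic sinusoids crosses the boundary of
decidability. We also obtain an undecidable error specification for square
plants with a unique linear steady state, which is the setting of the IMMPC.

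The main obstacle is that an asymptotic problem for a stable plant has no
initial time at which a computation could start. The peak of the sinusoid can
serve as a starting signal. However, the sinusoid returns arbitrarily close to
its peak, and each return forces another approximate restart. Our key
contribution is a machine that survives all these restarts. We then embed it in
a linear plant using linear programming duality.

\emph{Notation.}
We write $\N=\{0,1,\ldots\}$. The $i$th entry of a vector $x$ is $x_{(i)}$, and
$\one$ is a vector of ones. Inequalities and $x^+=\max(x,0)$ are understood
entrywise. The Euclidean norm is $\|\cdot\|$, and $\|G\|_1$ is the largest
absolute column sum of a matrix $G$. The distance from a real number $\alpha$
to the nearest integer is $\langle\alpha\rangle$. The $2\times2$ rotation
matrix with angle $\omega$ is $R(\omega)$.

\section{Setup}\label{sec:Setup}

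We consider the plant and signal generator
\begin{subequations}\label{eq:plant}
\begin{align}
x(t+1)&=Ax(t)+Ew(t)+Bu(t),\\
y(t)&=Cx(t)+Fw(t),\\
w(t+1)&=Sw(t).
\end{align}
\end{subequations}
The matrices $A,B,C,E,F$ are rational, and all eigenvalues of $A$ lie in the
open unit disc. An input is \emph{admissible} if $u(t)\in\U$ for all $t\in\N$,
where $\U$ is a compact box with rational corners and $0$ in its interior. The
generator $S$ is block diagonal, with blocks $1$, $-1$, or $R(\omega_j)$,
$\omega_j\in(0,\pi)$.

A \emph{regulator} is any causal map from the measurements $x$ and $y$ to
admissible inputs that achieves $y(t)\to0$ for all $x(0)$ and all
$\|w(0)\|\le1$. We impose no regularity on this map. For fixed $S$, we study
the decision problem
\begin{center}
$\mathrm{REG}(S)$: given $A,B,C,E,F,\U$, does a regulator exist?
\end{center}

A \emph{steady state} for $w_0$ is a solution of \eqref{eq:plant} with
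$w(0)=w_0$, an admissible input, and $y(t)=0$ for all $t\in\N$. Since $A$ is
stable, we can compute a closed ball $\X$ around $0$ that contains the limit
points of all state trajectories with admissible input and $\|w(0)\|\le1$. Let
$\W$ be the set of all $w_0$ in the unit ball that have a steady state with
$x(t)\in\X$ for all $t$.

\begin{lem}\label{lem:steady}
The set $\W$ is closed, convex, and $S$-invariant, and it contains $0$. If
$\|w(0)\|\le1$ and some initial state and admissible input give
\begin{equation}\label{eq:mean}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|y(t)\|^2=0,
\end{equation}
then $w(0)\in\W$. A regulator exists if and only if $\W$ is the whole unit
ball.
\end{lem}

\begin{proof}
Closedness follows from compactness of $\X\times\U$ by a diagonal argument. The
other properties of $\W$ are immediate. The closure $\mathcal G$ of
$\{S^t\mid t\in\N\}$ is a compact semigroup of orthogonal matrices, hence a
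group, and $\mathcal G\W=\W$.

Under \eqref{eq:mean}, there are times $t_i\to\infty$ with $\|y(t)\|\le1/i$ on
$[t_i,t_i+i]$. Otherwise, for some $i$, every late window of $i+1$ steps would
contribute at least $1/i^2$ to the sum. A subsequence of the trajectories
shifted by $t_i$ converges pointwise to a steady state in $\X$ for
$\Gamma w(0)$, with some $\Gamma\in\mathcal G$. Thus $w(0)\in\W$. This also
proves the necessity in the last claim.

For sufficiency, note that the measurements reveal $Ew(t)$ and $Fw(t)$. By the
Cayley--Hamilton theorem, their first $\dim w$ values determine all later
ones. The regulator waits for these values, selects a consistent $w_0$ in the
unit ball, and from then on applies the input of a steady state for $w_0$.
Stability of $A$ gives $y(t)\to0$.
\end{proof}

Our construction uses one frequency with the following property.

\begin{assum}\label{ass:freq}
The number $\alpha=\omega/(2\pi)\in(0,\tfrac12)$ can be computed to $k$ bits in
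time polynomial in $k$. Moreover, there is an integer $\nu\ge1$ with
$\langle t\alpha\rangle\ge(2t)^{-\nu}$ for all integers $t\ge1$.
\end{assum}

This holds if $e^{\mathrm{i}\omega}$ is algebraic and not a root of unity, for
example if $\cos\omega=3/5$. Polynomial-time computability is standard. By
\citet[Theorem~3.1]{Baker1975}, a nonzero linear form in fixed logarithms of
algebraic numbers, with integer coefficients of modulus at most $b\ge2$, has
modulus at least $b^{-c}$ for a constant $c$. We apply this to
$t\log e^{\mathrm{i}\omega}-2p\log(-1)$, where $p$ is the integer nearest to
$t\alpha$.

\section{Machine Formulation}\label{sec:Machine}

In this section, we fix $\omega$ as in Assumption~\ref{ass:freq} and a Turing
machine $\M$ with empty input. We build a stack machine that detects whether
$\M$ halts and that looks freshly started whenever $\cos\omega t$ is close to
$1$. Shortly before each such time, the machine buries its data under blanks.
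It then behaves like a new copy of itself, which gradually removes these blanks
and hands back control. We first describe the return times, then the schedule
of these calls, and finally the machine.

\subsection{Return times}

\begin{lem}\label{lem:depth}
There are a sequence $d(1),d(2),\ldots\in\N$ and an integer $\beta_0$ such that
the following holds.
\begin{enumerate}
\item[(i)] If $d(s)\ge k\ge1$, then $s\ge256^k$, and $d(s+t)=d(t)<k$ for
$0<t<256^k$.
\item[(ii)] $\beta_0^{-d(t)}\le\beta_0(1-\cos\omega t)$ for all $t\ge1$.
\item[(iii)] A multitape Turing machine writes $d(1),\ldots,d(T)$ in unary in
$O(T)$ steps.
\end{enumerate}
\end{lem}

\begin{proof}
We use standard facts on continued fractions \citep{Rockett1992}. Let
$\alpha=[0;a_1,a_2,\ldots]$ have convergents $p_k/q_k$, with $q_0=1$ and
$q_1=a_1\ge2$. The numbers $\delta_k=q_k\alpha-p_k$ alternate in sign. With
$|\delta_{-1}|=1$, they satisfy
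\begin{equation}\label{eq:cf}
a_{k+1}|\delta_k|=|\delta_{k-1}|-|\delta_{k+1}|,\qquad
\frac1{2q_{k+1}}<|\delta_k|=\langle q_k\alpha\rangle<\frac1{q_{k+1}}.
\end{equation}
Every $t\ge1$ has a unique Ostrowski expansion $t=\sum_kb_kq_k$ with
$0\le b_0<a_1$, $0\le b_k\le a_{k+1}$, and $b_{k-1}=0$ whenever $b_k=a_{k+1}$.
It is the greedy expansion. Let $\ell(t)$ be the least $k$ with $b_k>0$, and
define
\[
Q(t)=q_{\max(\ell(t)-1,0)},\qquad d(t)=\lfloor\log_{256}Q(t)\rfloor.
\]

\emph{Property (i):}
We always have $256^{d(t)}\le Q(t)\le t$. This gives $s\ge256^k$, and $d(t)<k$
for $t<256^k$. Such a $t$ is smaller than $q_{\ell(s)-1}$, so it uses only
digits with index at most $\ell(s)-2$. The digits of $s$ and $t$ together
therefore form the expansion of $s+t$, and $\ell(s+t)=\ell(t)$.

\emph{Property (ii):}
Let $k=\ell(t)$. Modulo $1$, we have $t\alpha=\sum_{i\ge k}b_i\delta_i$, with
$b_k\ge1$ and $b_{k+1}\le a_{k+2}-1$. By telescoping \eqref{eq:cf}, the terms
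whose sign is opposite to that of $\delta_k$ have total modulus at most
$|\delta_k|-|\delta_{k+1}|$. The other terms have total modulus at least
$|\delta_k|$. Their total is at most $|\delta_{k-1}|\le\alpha$ if $k\ge1$, and
at most $1-\alpha$ if $k=0$. Hence
$\langle t\alpha\rangle\ge|\delta_{k+1}|>1/(2q_{k+2})$.

Assumption~\ref{ass:freq} and \eqref{eq:cf} give $2q_{i+1}\le(2q_i)^{\nu+1}$.
With $\nu'=(\nu+1)^3$, it follows that
$2q_{k+2}\le(2Q(t))^{\nu'}\le512^{\nu'(d(t)+1)}$. Since
$1-\cos\omega t\ge\langle t\alpha\rangle^2$, we can take $\beta_0=512^{2\nu'}$.

\emph{Property (iii):}
By (i), $\sum_{t\le T}d(t)\le\sum_{k\ge1}T/256^k\le T$, so the list has length
$O(T)$. The denominators up to the first one above $T$ are at most $(2T)^\nu$.
They can be computed from $O(\log T)$ bits of $\alpha$ in time polynomial in
$\log T$. Since the expansion is greedy, the list on $[1,q_{k+1})$ has period
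$q_k$. We obtain it by copying the list on $[1,q_k]$, and then append
$d(q_{k+1})$. Stopping at $T$, this costs $O(\min(q_{k+1},T))$ steps for each
$k$ with $q_k\le T$. The total is $O(T)$, because $q_{k+2}\ge2q_k$.
\end{proof}

\subsection{Schedule}

All intervals below consist of integers. A time $s$ with $d(s)=k\ge1$ is an
\emph{event} of \emph{depth} $k$, and its \emph{zone} is $Z_s=[s-4^k,s+4^k]$.
A time $t\ge1$ is \emph{free} if it lies in no zone. By
Lemma~\ref{lem:depth}(i), events of depth at least $k$ have distance at least
$256^k$ from each other and from $0$.

\begin{lem}\label{lem:cover}
At most $T/8$ times in $[1,T]$ are not free. If $s$ is an event, then at most
$T/8$ times in $[s-T,s)$ lie in zones of events of smaller depth.
\end{lem}

\begin{proof}
In both cases, at most $\lfloor(T+4^i)/256^i\rfloor$ of the relevant zones of
depth $i$ meet the interval. This number is zero unless $T\ge4^i$, so it is at
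most $2T/256^i$. Finally, $\sum_{i\ge1}2(2\cdot4^i+1)/256^i<1/8$.
\end{proof}

Let $T_0=0$. For $j\ge1$, let $T_j$ be the first free time that is at least
$2^{j-1}$. We call $[T_j,T_{j+1})$ \emph{stage $j$}. Lemma~\ref{lem:cover} gives
$T_1=1$ and $T_j\le\frac872^{j-1}<2^j$. It also shows that stage $j\ge1$
contains at least $\frac382^j$ free times. Each zone lies within one stage.

The \emph{call interval} of an event $s$ of depth $k$ is
\[
J_s=[s,s+T_{2k})\subset Z_s.
\]
The event is \emph{direct} if it lies in the call interval of no other event.
In this case, its \emph{preparation times} are the first $k$ times in
$[s-4^k,s)$ that lie in no zone of smaller depth. They exist by
Lemma~\ref{lem:cover}.

\begin{lem}\label{lem:nest}
\begin{enumerate}
\item[(i)] The call intervals of direct events are disjoint, and every event
lies in one of them.
\item[(ii)] A preparation time lies in no call interval and belongs to only one
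direct event.
\item[(iii)] If $s$ is direct and has depth $k$, then $s+T_{2k}$ lies in the
same stage as $s$, and in no call interval of a direct event.
\end{enumerate}
\end{lem}

\begin{proof}
We first show for events $s\ne s'$ of depths $k\le k'$ that
\begin{equation}\label{eq:nest}
Z_s\cap J_{s'}\ne\emptyset\quad\Longrightarrow\quad Z_s\subset J_{s'}.
\end{equation}
Since $|s-s'|\ge256^k$, the zone $Z_s$ does not contain $s'$. If it meets
$J_{s'}$, then $t=s-s'$ satisfies $0<t\le2\cdot4^{k'}<256^{k'}$. By
Lemma~\ref{lem:depth}(i), $t$ is an event and $Z_s=s'+Z_t$. As $T_{2k'}$ is
free, $Z_s$ does not contain $s'+T_{2k'}$ either. This proves \eqref{eq:nest}.

\emph{Property (i):}
If two call intervals meet, the later event lies in the earlier interval and
is not direct. Given an event $t$, take the earliest $s$ with $t\in J_s$. If
$s\in J_{s'}$ for some $s'<s$, then $d(s)<d(s')$ by Lemma~\ref{lem:depth}(i).
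Then \eqref{eq:nest} gives $t\in J_{s'}$, a contradiction. So $s$ is direct.

\emph{Property (ii):}
The preparation times of $s$ precede $J_s$ and avoid all zones of smaller
depth. They avoid the remaining call intervals by \eqref{eq:nest}, since $s$ is
direct. Two direct events of different depths cannot share a preparation time,
by definition. Events of equal depth have disjoint zones.

\emph{Property (iii):}
We have $s+T_{2k}\in Z_s$ and $d(s+T_{2k})=d(T_{2k})=0$. A call interval that
contains this time must therefore start earlier, and so it meets $J_s$. Now
apply (i).
\end{proof}

The \emph{script} $\sigma_j$ of stage $j\ge1$ is the word obtained by going
through the times $t$ of the stage in increasing order:
\begin{itemize}
\item If $t$ is a direct event of depth $k$, write $k$ blanks and continue at
time $t+T_{2k}$.
\item Otherwise, write \textsf{work} if $t$ is free, \textsf{hide} if $t$ is a
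preparation time, and \textsf{idle} in all other cases.
\end{itemize}
By Lemma~\ref{lem:nest}(iii), each block of blanks is followed by a non-blank
symbol. The last symbol of the script carries an end mark.

\begin{lem}\label{lem:time}
A multitape Turing machine computes $\sigma_j$ from the unary word $1^j$ in
$O(2^j)$ steps.
\end{lem}

\begin{proof}
Write the list of Lemma~\ref{lem:depth}(iii) up to $2^{j+3}$, and scan it from
the left up to $2^{j+2}$. This covers all events whose zones meet
$[1,T_{j+1}]$. At an event $s$ of depth $k$, copy the entries within distance
$2\cdot4^k$ of $s$. All other events in this window have smaller depth. The
window determines the preparation times of $s$. It also determines $T_{2k}$,
because $d(s+t)=d(t)$ on its right half. Marking the zone of each event in the
window in turn, we find these data in $O(64^k)$ steps. Then we mark $Z_s$,
$J_s$, and the preparation times in the list, and resume the scan after $J_s$.

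The scan stops exactly at the direct events. The zones of the skipped events
are already marked, by \eqref{eq:nest}. There are at most $2^{j+2}/256^k$
events of depth $k$, so the total cost is $O(2^j)$. A last pass locates $T_j$
and $T_{j+1}$ and writes the script.
\end{proof}

The linear bound is what allows each stage to compute the script of the next
stage in time.

\subsection{Stack machine}

A stack is an infinite word over a finite alphabet that contains the blank
symbol. Our machine has two banks with the same number of stacks and no other
memory. The first bank consists of a script stack $\Scr$, a counter stack
$\Cnt$, and work stacks. The corresponding stacks of the second bank are
$\Scr'$, $\Cnt'$, and so on. To \emph{close} means to pop one symbol from every
stack of the first bank and then to exchange the banks.

The machine runs the following program $\Prog$, with input $1^j$ on $\Cnt$.
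\begin{enumerate}
\item If the top of $\Scr'$ is not blank, go to step 3.
\item Push $\sigma_{j+1}$ onto $\Scr'$, with its first symbol on top, and push
$1^{j+1}$ onto $\Cnt'$. If $\M$ halts within $j$ steps, attach an \emph{alarm
mark} to the first symbol of this script.
\item Erase the input and all work data, and stop.
\end{enumerate}
We realize each tape of $\Prog$ by two work stacks of the first bank. There and
on $\Cnt$, the program writes only non-blank symbols and treats a blank as the
bottom of the stack. Its control state is kept on one more work stack, where a
blank stands for the initial state. By Lemma~\ref{lem:time}, we can fix an
integer $K$ such that $\Prog$ stops within $\frac38K2^j$ steps for all $j\ge1$.

One time step of the machine is determined by the top symbol of $\Scr$:
\begin{center}
\begin{tabular}{ll}
blank & push $\sigma_1$ onto $\Scr'$ and $1$ onto $\Cnt'$, then close;\\
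\textsf{work} & pop it and run $K$ steps of $\Prog$, or fewer if $\Prog$ stops;\\
\textsf{hide} & pop it and push a blank onto every stack except $\Scr$;\\
\textsf{idle} & pop it.
\end{tabular}
\end{center}
If the popped symbol carries the end mark, the machine also removes the control
state of $\Prog$ and closes, within the same time step. The alarm mark has no
effect on the execution. In all unspecified situations, the machine does
nothing.

\begin{thm}\label{thm:machine}
Start the machine with all stacks blank. At every time $t\ge1$, the top $d(t)$
symbols of every stack are blank. The top of $\Scr$ carries the alarm mark at
some time if and only if $\M$ halts.
\end{thm}

\begin{proof}
A configuration is a \emph{$k$-call} if $\Scr$ begins with exactly $k$ blanks
and all other stacks begin with at least $k$ blanks. The blank configuration is
an $\infty$-call. We prove the following claim by induction on $k\ge1$, and
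then for $k=\infty$. In a run from a $k$-call,
\begin{enumerate}
\item[(a)] for $1\le j<2k$, the configuration at time $T_j$ arises from the
initial one by closing $j$ times and then pushing $\sigma_j$, possibly with an
alarm mark, onto $\Scr$ and $1^j$ onto $\Cnt$;
\item[(b)] if $k$ is finite, the configuration at time $T_{2k}$ is the initial
one with $k$ blanks removed from every stack;
\item[(c)] for $0<t<T_{2k}$, the top $d(t)$ symbols of every stack are blank at
time $t$.
\end{enumerate}
The first step gives (a) for $j=1$. Assume (a) for some $j<2k$, and consider
stage $j$. An event in this stage has a finite depth $k'<k$. For finite $k$,
this follows from $256^{k'}<T_{2k}<4^k$. So the claim is available for $k'$.

\emph{The script is executed on time:}
Consider the times $t$ of the stage at which the definition of $\sigma_j$
writes something. We show that at each of them, the unread part of $\sigma_j$
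starts with what was written for $t$. In addition, every other stack carries
$m(t)$ extra blanks on top of the content left by $\Prog$. Here $m(t)$ is the
number of preparation times before $t$ that belong to direct events $s\ge t$.

This holds at $T_j$, and \textsf{hide} and \textsf{idle} preserve it. A
preparation time and its event lie in one zone, so $m(t)=0$ at free times.
Hence \textsf{work} continues the run of $\Prog$ correctly. At a direct event
$s$ of depth $k'$, Lemma~\ref{lem:nest}(ii) gives $m(s)\ge k'$. By
Lemma~\ref{lem:nest}(iii), $\Scr$ begins with exactly $k'$ blanks. The
configuration is therefore a $k'$-call. By (b) for $k'$, its only net effect is
to remove $k'$ blanks from every stack in $T_{2k'}$ steps. This gives the
assertion at time $s+T_{2k'}$.

\emph{Blanks at events:}
We have just shown (c) at the direct events of the stage. By
Lemma~\ref{lem:nest}(i), any other event $t$ lies in $J_s$ for a direct event
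$s$. Then $d(t)=d(t-s)$, and (c) for the call started at $s$ applies.

\emph{End of the stage:}
After $j$ closings, the stacks now in the first bank have lost
$\lfloor j/2\rfloor\le k-1$ of their initial symbols. So there is a blank below
the data of $\Prog$, as required. Those in the second bank have lost
$\lceil j/2\rceil$ symbols. The stage contains enough free times for $\Prog$ to
stop, and no extra blanks remain at its end.

If $j\le2k-2$, the top of $\Scr'$ is blank when $\Prog$ tests it. The program
writes the next script, and closing gives (a) for $j+1$. If $j=2k-1$, then
$\Scr'$ is the initial script stack with $k$ symbols removed, so its top is not
blank. The program writes nothing. After the last closing, the banks have been
exchanged $2k$ times and each stack has lost $k$ blanks, which is (b).

For $k=\infty$, part (c) is the first assertion of the theorem. If $\M$ halts
within $j\ge1$ steps, the alarm mark is on top of $\Scr$ at time $T_{j+1}$. If
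$\M$ does not halt, this mark is never written.
\end{proof}

\section{Plant Formulation}\label{sec:Plant}

We now turn the machine into a plant of the form \eqref{eq:plant}. We first
write it as a piecewise affine recursion, and then replace the recursion by
linear inequalities.

Identify the alphabet with $\{0,\ldots,n_a-1\}$, where $0$ is the blank, and fix
an integer $\beta\ge\max(2n_a,\beta_0)$. We encode a stack
$\gamma_1\gamma_2\ldots$ by $\sum_i\gamma_i\beta^{-i}$. Let $\chi^\circ(t)$ be
the vector of these codes along the run of Theorem~\ref{thm:machine}. Together
with Lemma~\ref{lem:depth}(ii), the theorem gives
\begin{equation}\label{eq:return}
\chi^\circ(0)=0,\qquad
0\le\chi^\circ(t)\le\beta_0(1-\cos\omega t)\one\quad\forall t\in\N.
\end{equation}

One machine step reads and replaces at most $L$ top symbols of each stack, for
a computable $L$, and may permute the stacks. Given these symbols, the code of
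each stack lies in an interval of length $\beta^{-L}/2$ that starts at a
multiple of $\beta^{-L}$. Thus the codes lie in finitely many disjoint closed
rational boxes, and on the $i$th box the step is a rational affine map
$\Phi_i$. If this box has corners $l_i\le l_i'$, let
\[
\Delta_i(\chi)=\one^\top(l_i-\chi)^++\one^\top(\chi-l_i')^+.
\]
This function vanishes on the $i$th box and is at least $\beta^{-L}/2$ on the
others. Codes are nonnegative, so for a large computable $\lambda$ the step
maps every code $\chi$ to $\sum_i(\Phi_i(\chi)-\lambda\Delta_i(\chi)\one)^+$.
Likewise, $(1-\lambda\Delta_i(\chi))^+$ indicates whether a code lies in the
$i$th box.

We collect all these positive parts in a vector $z$. It has an inner layer,
consisting of the terms of the $\Delta_i$, and an outer layer. The run then
satisfies
\begin{equation}\label{eq:net}
z^\circ(t)=\bigl(g+G\chi^\circ(t)+Nz^\circ(t)\bigr)^+,\qquad
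\chi^\circ(t+1)=Hz^\circ(t),
\end{equation}
with rational $g,G,N,H$, where $N$ maps the inner layer to the outer one.
Scaling the outer layer by a small positive factor, we achieve
$\|N\|_1\le1/8$. We then choose a rational $\rho\in(0,1)$ with
$\rho\|GH\|_1\le1/8$. The sequence $z^\circ$ has a computable bound. Let $e$ be
the $0$--$1$ vector that selects the indicators of the boxes with an alarm mark
on top of $\Scr$. Then $e^\top z^\circ(t)\ge0$, and
\begin{equation}\label{eq:alarm}
\M\text{ halts}\quad\Longleftrightarrow\quad
e^\top z^\circ(t)>0\text{ for some }t.
\end{equation}

Next, we relax \eqref{eq:net} to the linear constraints
\begin{equation}\label{eq:primal}
z(t)\ge0,\qquad z(t)\ge g+G\chi(t)+Nz(t),\qquad\chi(t+1)=Hz(t).
\end{equation}
For the cost $\sum_t\rho^tc^\top z(t)$, the dual constraints are
\begin{equation}\label{eq:dual}
0\le\mu(t)\le c+N^\top\mu(t)+\rho(GH)^\top\mu(t+1).
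\end{equation}

\begin{lem}\label{lem:dual}
Let $\one\le c\le2\cdot\one$. All solutions of \eqref{eq:primal} and
\eqref{eq:dual} satisfy
\begin{equation}\label{eq:gap}
\mu(t)^\top G\chi(t)\le c^\top z(t)-g^\top\mu(t)+\rho\,\mu(t+1)^\top G\chi(t+1).
\end{equation}
Moreover, \eqref{eq:dual} has a solution $\mu^c$ with entries at most $3$ for
which \eqref{eq:gap} is an equality along $(\chi^\circ,z^\circ)$, for all
$t\in\N$.
\end{lem}

\begin{proof}
Since $\mu(t)\ge0$ and $z(t)\ge0$, we have
\begin{equation}\label{eq:chain}
\mu(t)^\top(g+G\chi(t))\le\mu(t)^\top(I-N)z(t)
\le c^\top z(t)+\rho\,\mu(t+1)^\top GHz(t),
\end{equation}
which is \eqref{eq:gap}. Let $D(t)$ be the diagonal $0$--$1$ matrix that selects
the positive entries of $z^\circ(t)$. The right-hand side of
\[
\mu(t)=D(t)\bigl[c+N^\top\mu(t)+\rho(GH)^\top\mu(t+1)\bigr]
\]
is a contraction with factor $1/4$ on bounded sequences with the supremum norm.
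Its fixed point $\mu^c$ has norm at most $8/3$. Hence all entries of the bracket
are at least $1/3$, and \eqref{eq:dual} holds. Where $z^\circ_{(i)}(t)=0$, we
have $\mu^c_{(i)}(t)=0$. Where $z^\circ_{(i)}(t)>0$, the $i$th row is tight both
in the second inequality of \eqref{eq:primal} and in the upper bound of
\eqref{eq:dual}. So both inequalities in \eqref{eq:chain} are equalities.
\end{proof}

Lemma~\ref{lem:dual} shows that the run of the machine is optimal for a
discounted linear program. The optimal value need not be rational, so we cannot
prescribe it in a constraint. Instead, we include the dual variables and let a
scalar $h$ bound the duality gap. We charge the alarm in the primal cost only:
\begin{equation}\label{eq:budget}
h(t)\ge(\one+e)^\top z(t)-g^\top\mu(t)+\rho h(t+1).
\end{equation}
Let $\xi=(\chi,z,\mu,h)$. Splitting each equality into two inequalities, we
write \eqref{eq:primal}, \eqref{eq:dual} with $c=\one$, and \eqref{eq:budget} as
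$L_0\xi(t)+L_1\xi(t+1)+f\ge0$. With a further scalar $\theta$, we couple these
constraints to the disturbance generated by $S=R(\omega)$:
\begin{subequations}\label{eq:system}
\begin{align}
&L_0\xi(t)+L_1\xi(t+1)+f+\theta(t)\one\ge0,\label{eq:sysA}\\
&\theta(t)\ge0,\qquad\theta(t+1)\le2\theta(t),\label{eq:sysB}\\
&\max\{\|\chi(t)\|_\infty,\,h(t),\,\theta(t)\}\le\kappa\,(1-w_{(1)}(t)).
\label{eq:sysC}
\end{align}
\end{subequations}
Here $\theta_0=1+\|f\|_\infty$, and $\kappa$ is an integer larger than
$\theta_0$, $\beta_0$, and $3\beta_0\sum_{i,j}|G_{ij}|$.

The variable $\theta$ provides an interior point. For $w=0$, the constant
sequence $\xi=0$, $\theta=\theta_0$ satisfies all inequalities strictly. In the
variable $v=(\xi,\theta-\theta_0)$, system \eqref{eq:system} therefore reads
\begin{equation}\label{eq:compact}
C_0v(t)+C_1v(t+1)+Fw(t)\ge-\bar c,
\end{equation}
with rational data and a vector $\bar c$ whose entries are positive.

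We can now state the plant. It has the input $u=(u',u'')$, the state
$x(t)=(u'(t-1),u'(t-2),u''(t-1))$, and the output
\begin{equation}\label{eq:fir}
y(t)=C_0u'(t-2)+C_1u'(t-1)-u''(t-1)+Fw(t).
\end{equation}
The input box is $\U=\U'\times\U''$, with
\[
\U'=\{u'\mid-\bar u\one\le u'\le\bar u\one\},\qquad
\U''=\{u''\mid-\bar c\le u''\le\bar u\one\}.
\]
To choose $\bar u$, consider the sequence $v^\circ$ given by
\begin{equation}\label{eq:candidate}
\chi=\chi^\circ,\quad z=z^\circ,\quad\mu=\mu^{\one},\quad
h=(\mu^{\one})^\top G\chi^\circ,\quad\theta=0.
\end{equation}
It has a computable bound, whether or not $\M$ halts. We take an integer
$\bar u$ that bounds the moduli of the entries of $v^\circ$, and those of the
left-hand side of \eqref{eq:compact} along $v^\circ$ for $\|w(t)\|\le1$.

\section{Theoretical Limits}\label{sec:Theory}

We now show that this plant can reject a unit sinusoid exactly when $\M$ does
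not halt.

\begin{thm}\label{thm:main}
Let $\omega$ satisfy Assumption~\ref{ass:freq}, and let $S=R(\omega)$. There is
an algorithm that assigns to every Turing machine $\M$ a rational plant
\eqref{eq:plant} and a rational box $\U$, with $0$ in its interior, such that
the following holds. We have $A^2=0$ and $E=0$, the pair $(A,B)$ is
controllable, and $C(\zeta I-A)^{-1}B$ has full row rank for all $\zeta\ne0$.
Moreover:
\begin{enumerate}
\item[(i)] If $\M$ does not halt, some regulator achieves $y(t)=0$ for all
$t\ge3$, all $x(0)$, and all $\|w(0)\|\le1$.
\item[(ii)] If $\M$ halts, then for every $x(0)$, every $\|w(0)\|=1$, and every
admissible input,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|y(t)\|^2>0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
All steps of the construction of \eqref{eq:fir} are effective. The plant
consists of delay lines of length at most two, and its transfer matrix contains
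the block $-\zeta^{-1}I$. This gives the structural properties. Let
$w_0=(1,0)^\top$, so that $w_{(1)}(t)=\cos\omega t$ for $w(0)=w_0$.

\emph{The machine does not halt:}
We check that \eqref{eq:candidate} solves \eqref{eq:system} for $w_0$. By
\eqref{eq:alarm}, $e^\top z^\circ(t)=0$ for all $t$. Hence Lemma~\ref{lem:dual}
with $c=\one$ gives \eqref{eq:budget} with equality, and \eqref{eq:sysA} holds.
Condition \eqref{eq:sysB} is trivial. Condition \eqref{eq:sysC} follows from
\eqref{eq:return} and the choice of $\kappa$.

Set $u'(t-2)=v^\circ(t)$, and let $u''(t-1)$ be the left-hand side of
\eqref{eq:compact}. The values at negative times define $x(0)$. This is a
steady state, so $w_0\in\W$ by Lemma~\ref{lem:steady}. The orbit of $w_0$ is
dense in the unit circle. Since $\W$ is closed, invariant, and convex, it is
the whole unit disc.

The signal $y-Cx=Fw$ reveals $w_{(1)}$, so $w(0)$ is known at time $1$. From
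then on, the regulator applies the input of a steady state for $w(0)$. As
$A^2=0$, the output vanishes for $t\ge3$.

\emph{The machine halts:}
Suppose \eqref{eq:mean} holds for some unit vector $w(0)$. By
Lemma~\ref{lem:steady} and density of its orbit, $w_0\in\W$. Take a steady
state for $S^{-2}w_0\in\W$ and drop its first two steps, so that the delayed
inputs in its initial state are admissible as well. Then $v(t)=u'(t-2)$ is a
bounded solution of \eqref{eq:system} for $w_0$.

At $t=0$, \eqref{eq:sysC} gives $\chi(0)=0$, $h(0)\le0$, and $\theta(0)\le0$. By
\eqref{eq:sysB}, $\theta$ vanishes identically. Thus \eqref{eq:primal},
\eqref{eq:dual} with $c=\one$, and \eqref{eq:budget} hold for all $t\in\N$.

We multiply \eqref{eq:gap} by $\rho^t$ and sum over $t$. The terms with $G$
cancel, because the sequences are bounded and $\chi(0)=\chi^\circ(0)=0$. For
$c=\one+e$, the pairs $(z,\mu^{c})$ and $(z^\circ,\mu^{c})$ give
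\[
\sum_t\rho^t(\one+e)^\top z(t)\ge\sum_t\rho^tg^\top\mu^{c}(t)
=\sum_t\rho^t(\one+e)^\top z^\circ(t).
\]
For $c=\one$, the pair $(z^\circ,\mu)$ gives
\[
\sum_t\rho^tg^\top\mu(t)\le\sum_t\rho^t\one^\top z^\circ(t).
\]
Summing \eqref{eq:budget} in the same way and using \eqref{eq:alarm}, we obtain
\[
h(0)\ge\sum_t\rho^t\bigl((\one+e)^\top z(t)-g^\top\mu(t)\bigr)
\ge\sum_t\rho^te^\top z^\circ(t)>0.
\]
This contradicts $h(0)\le0$.
\end{proof}

In case (i), the error vanishes after three steps although amplitude and phase
are unknown. In case (ii), even an input with full knowledge of the disturbance
and a free choice of $x(0)$ leaves an error of positive power. Every
formulation of the regulation problem between these two is therefore
undecidable. This includes asymptotic and mean-square rejection of the single
known signal $\cos\omega t$. If a known constant disturbance is also present,
centering and scaling the inputs gives the same conclusion for the symmetric
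constraint $\|u(t)\|_\infty\le1$.

Next, we determine for which generators the problem is decidable.

\begin{thm}\label{thm:dichotomy}
Let $S$ be as in Section~\ref{sec:Setup}, with algebraic entries. If $S^T=I$
for some $T\ge1$, then $\mathrm{REG}(S)$ is decidable. Otherwise, it is
$\Pi^0_1$-complete, that is, equivalent to the complement of the halting
problem.
\end{thm}

\begin{proof}
\emph{Periodic generator:}
Take a steady state in $\X$ and average its first $k$ shifts by multiples of
$T$. A subsequence of these averages converges to a $T$-periodic steady state
for the same $w_0$. By Lemma~\ref{lem:steady}, a regulator thus exists if and
only if every $\|w_0\|\le1$ has a $T$-periodic steady state. This is a
first-order sentence over the reals with algebraic coefficients, which is
decidable \citep{Tarski1951}.

\emph{Upper bound:}
By compactness, $w_0\in\W$ if and only if for every $k$ there is a trajectory
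on $[0,k]$ with $w(0)=w_0$, $x(t)\in\X$, $u(t)\in\U$, and $y(t)=0$. For each
$k$, it is decidable whether this holds for all $\|w_0\|\le1$. Hence
$\mathrm{REG}(S)$ belongs to $\Pi^0_1$.

\emph{Lower bound:}
If $S$ is not periodic, it has a block $R(\omega)$ for which
$e^{\mathrm{i}\omega}$ is algebraic and not a root of unity. Then
Assumption~\ref{ass:freq} holds. We apply Theorem~\ref{thm:main} and let the
plant depend only on this block of $w$.
\end{proof}

The plants of Theorem~\ref{thm:main} have more inputs than outputs.
\citet{Braendle2025} assume instead that the linear steady state is unique. If
it violates the constraints, they seek the best reachable output within their
family of references. Without the restriction to such a family, one cannot even
decide whether a given error bound can be met.

\begin{cor}\label{cor:square}
Let $\omega$ satisfy Assumption~\ref{ass:freq}, and let $S=R(\omega)$. Consider
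controllable square plants with $A^2=0$ whose transfer matrix is invertible for
all $\zeta\ne0$. Given such a plant and rational boxes $\U$ and $\mathcal Y$
with $0$ in their interiors, it is undecidable whether some admissible input
achieves $\operatorname{dist}(y(t),\mathcal Y)\to0$ for $w(0)=(1,0)^\top$.
\end{cor}

\begin{proof}
Append $u'(t-1)$ to the output \eqref{eq:fir}. Up to the order of its blocks,
the transfer matrix becomes block triangular with diagonal blocks
$\pm\zeta^{-1}I$. Use the input box $\U'\times\frac12\U''$ and
$\mathcal Y=\frac12\U''\times\U'$. If $\M$ does not halt, take the input from
Theorem~\ref{thm:main}(i) and halve $u''$. The new output then lies in
$\mathcal Y$ for $t\ge3$.

Conversely, suppose the first block of the output is $\eta(t)+o(1)$ with
$\eta(t)\in\frac12\U''$. Adding $\eta(t)$ to $u''(t-1)$ gives an input in
$\U'\times\U''$ for which \eqref{eq:fir} tends to zero. By
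Theorem~\ref{thm:main}(ii), $\M$ does not halt.
\end{proof}

\section{Comparison}\label{sec:Comparison}

First, we compare Theorem~\ref{thm:main} with other undecidability results.
\citet{Blondel2001} prove that stability of saturated linear systems is
undecidable. \citet{Lofberg2026} transfers this to the closed loop of a given
linear MPC, even with input constraints only. In both works, a nonlinear
feedback law is part of the data and performs the computation. Here, no feedback
law is given, the plant is stable, and the admissible trajectories form a
convex set. For reachability between two given states, \citet{Fijalkow2019}
prove undecidability with nonconvex input sets. For convex polytopes, they
prove hardness relative to the positivity problem for linear recurrences.

The closest problem without an initial condition asks whether time-invariant
linear inequalities between $v(t)$ and $v(t+1)$ have an infinite solution. This
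was recently shown to be decidable over the reals \citep{RealLoops2026} and
undecidable over the integers \citep{IntLoops2027}. The proof of
Theorem~\ref{thm:main} shows that the real problem becomes undecidable once the
right-hand side may contain multiples of $\cos\omega t$, even for bounded
variables.

Several ingredients of our proof are classical. The encoding of stacks by real
numbers follows \citet{Siegelmann1995}. A machine that recursively launches
fresh copies of itself is the central idea of \citet{Hooper1966}. That strongly
discounted convex programs can have prescribed optimal dynamics goes back to
\citet{Boldrin1986}, and chaotic linear programs appear in
\citet{Nishimura1996}. To our knowledge, the new steps are the real-time
synchronization of the recursive calls with an irrational rotation, and the use
of the resulting bound \eqref{eq:return} in place of an initial condition.

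Next, we compare with designs based on artificial references. By
Theorem~\ref{thm:main}, the solvable instances are not recursively enumerable.
Hence every family of finite, algorithmically checkable certificates of
solvability misses some solvable plant, however many harmonics or prediction
steps it allows. In contrast, a margin in the amplitude removes the difficulty,
by a standard averaging argument.

Let $S=R(\omega)$ with $\omega/\pi$ irrational. Let $r^*$ be the supremum of all
$r\ge0$ such that $(r,0)^\top$ has a steady state. Let $r_k$ be the same
supremum over steady states that are trigonometric polynomials in $\omega t$ of
degree at most $k$. The references of the IMMPC for a constant and one sinusoid
have degree $1$.

\begin{prop}\label{prop:harmonic}
For all $k\ge1$, we have $\cos\bigl(\frac{\pi}{k+2}\bigr)r^*\le r_k\le r^*$.
\end{prop}

\begin{proof}
There is an even, nonnegative trigonometric polynomial $\Psi$ of degree $k$ with
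mean $1$ and first Fourier coefficient $\gamma=\cos(\pi/(k+2))$
\citep{Fejer1916}. Given a steady state $(x,u)$ for $w_0=(r,0)^\top$, consider
\[
\varphi\mapsto\frac1T\sum_{t=0}^{T-1}\Psi(\varphi-\omega t)\,(x(t),u(t)).
\]
These polynomials are uniformly bounded and have degree at most $k$. So a
subsequence converges to some $(\hat x,\hat u)$ as $T\to\infty$. The weights
are nonnegative and their sum tends to $1$, hence $\hat u(\varphi)\in\U$. The
same averages of $w(t)$ tend to $\gamma R(\varphi)w_0$. Averaging
\eqref{eq:plant} gives
\[
\hat x(\varphi+\omega)=A\hat x(\varphi)+B\hat u(\varphi)+\gamma ER(\varphi)w_0,
\qquad 0=C\hat x(\varphi)+\gamma FR(\varphi)w_0.
\]
Setting $\varphi=\omega t$ yields a steady state of degree at most $k$ for
$\gamma w_0$.
\end{proof}

If $e^{\mathrm{i}\omega}$ is algebraic, each $r_k$ can be computed by quantifier
elimination. A finite $r^*$ can thus be computed to any relative accuracy,
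although the question whether $r^*\ge1$ is undecidable.

\section{Example}

A small plant shows how constraints create the need for frequencies that are
absent from the disturbance. Let $w(t)=r(\cos\omega t,\sin\omega t)^\top$ with
$\omega/\pi$ irrational, and let
\[
y(t)=\begin{pmatrix}1\\1\\-1\\-1\end{pmatrix}u'(t-1)-u''(t-1)
+\begin{pmatrix}1&0\\-1&0\\0&1\\0&-1\end{pmatrix}w(t),\qquad\U=[-1,3]^5.
\]
For $r\le2$, the output can be made zero if and only if
\begin{equation}\label{eq:example}
r|\cos\omega t|-1\le u'(t-1)\le1-r|\sin\omega t|.
\end{equation}
Since $\omega t$ is dense modulo $2\pi$, this gives $r^*=\sqrt2$.

If a trigonometric polynomial of degree $1$ satisfies \eqref{eq:example}, so
does its shift by $\pi$ in phase. Their average is a constant between $r-1$ and
$1-r$. Hence $r_1=1$, attained by $u'=0$. For $r=\sqrt2$, the input
$u'(t-1)=\frac12\cos2\omega t$ leaves the slacks
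$(|\cos\omega t|-1/\sqrt2)^2$ and $(|\sin\omega t|-1/\sqrt2)^2$ in
\eqref{eq:example}. So $r_2=r^*$, and one additional harmonic attains the
largest amplitude. By Theorem~\ref{thm:main}, there are plants that reject the
unit sinusoid with $\cos\omega=3/5$ although no steady state with finitely many
harmonics does. Otherwise, a search over the degree would enumerate the
machines that do not halt.

\section{Summary}

We have shown that no algorithm decides whether a stable linear plant with
input limits can reject one sinusoid, for any fixed frequency that satisfies
Assumption~\ref{ass:freq}. Among the generators of Section~\ref{sec:Setup} with
algebraic entries, exactly the periodic ones lead to a decidable problem. For
one sinusoid with algebraic $e^{\mathrm{i}\omega}$, the largest rejectable
amplitude can nevertheless be approximated by adding harmonics. Our construction
does not cover plants of fixed dimension, continuous-time plants, or symmetric
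input limits with a sinusoid as the only disturbance.

\end{document}
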